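# On the Inapproximability of Precision and Recall in Multi-Attribute Data Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An extractor learned from labeled examples can reach perfect precision by memorizing one example, or perfect recall by accepting everything. Yang, Mukherjee and Ramakrishnan showed that deciding whether a path abstraction expression (PAE) can reach both is NP-complete. This leaves open how much of each an efficient learner can guarantee. We show that, unless NP = RP, the two trivial extractors are essentially optimal in the worst case, even if the examples are perfectly separated by short, pairwise disjoint PAEs over two symbols.

Fix any ε > 0. On $N$ examples, no polynomial-time learner can always extract more than $N^{\varepsilon}$ positive examples with precision above $N^{\varepsilon}$ times their base rate. For a fixed number $k$ of equally frequent attributes, no such learner can always find pairwise disjoint extractors with average recall $1/k+\varepsilon$. Both results hold for PAEs of unlimited size. They also hold for automata, regular expressions and context-free grammars whose size is any fixed polynomial in the lengths of the examples and of the hidden PAEs. In particular, under the same assumption, the smallest consistent context-free grammar cannot be approximated within any polynomial.

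## 1 Introduction

An online catalog describes many entities, such as books, each with attributes such as a title and a price. Every attribute value sits at a leaf of the page's DOM tree, and the tags above that leaf form its *path string*. A learning-based extraction system receives path strings labeled with their attributes and generalizes them into one extractor per attribute.

Yang, Mukherjee and Ramakrishnan [25] modeled these extractors as *path abstraction expressions* (PAEs), which are concatenations of symbols $a$ and starred symbols $a^*$. They asked how precision and recall trade off against the cost of learning. They proved that deciding whether some PAE has perfect precision and recall on the examples is NP-complete. They also singled out sets of PAEs with pairwise disjoint languages, called *inherently unambiguous*, as the extractors of highest quality.

### 1.1 Issues of Approximation in Learning-Based Data Extraction

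Suppose that $\mathit{tr}\cdot\mathit{td}\cdot b$ and $\mathit{tr}\cdot\mathit{td}\cdot\mathit{span}\cdot b$ are labeled *Price*, and $\mathit{tr}\cdot\mathit{td}\cdot\mathit{span}$ is labeled *Title*. Two extractors for *Price* require no learning at all.

- We can **memorize** one example, as in $\mathit{tr}\cdot\mathit{td}\cdot b$. The precision is perfect, but only one example is recalled.
- We can **guess**, as in $\mathit{tr}^*\cdot\mathit{td}^*\cdot\mathit{span}^*\cdot b^*$. The recall is perfect, but the precision may be only the base rate, that is, the fraction of examples that are prices.

A useful extractor, such as $\mathit{tr}\cdot\mathit{td}\cdot\mathit{span}^*\cdot b$, does well on both measures. The NP-completeness theorem of [25] concerns only perfection. It is compatible with an efficient learner that always reaches 99% on both.

This raises the following questions. *If a perfect extractor exists, which combinations of precision and recall can be guaranteed in polynomial time? Does inherent unambiguity of the hidden extractors help? Does it help to output something more expressive than a PAE?*

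### 1.2 Summary of Results

All the hardness results below assume NP ≠ RP. They hold for binary strings of length at most $s$ that are perfectly classified by an inherently unambiguous set of PAEs of length $O(s)$. The learner may output PAEs of any size, or context-free grammars of size $s^c$ for any fixed $c$.

1. For a single attribute and $N$ examples, an efficient learner cannot always beat both memorizing and guessing by a factor $N^{\varepsilon}$ (Theorem 1).
2. The better of these two extractors has F-measure at least $N^{-1/2}$. No efficient learner can guarantee $N^{-1/2+\varepsilon}$, although the optimum is 1 (Corollary 1).
3. For a fixed number $k$ of equally frequent attributes, an inherently unambiguous set with average recall $1/k$ is trivial to find. Average recall $1/k+\varepsilon$ cannot be guaranteed (Theorem 2).
4. The smallest context-free grammar consistent with a sample cannot be approximated within any polynomial (Corollary 2). Binary subsequence patterns cannot be learned by DFAs with any constant advantage over a coin flip (Corollary 3).

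The assumption is the weakest possible, since perfect extractors can be found if NP = RP. Pitt and Warmuth [24] proved polynomial inapproximability for consistent automata, regular expressions and linear grammars. Our results reach arbitrary context-free grammars, and they apply to extractors that are very far from consistent.

Section 2 defines the problems. Section 3 states the results and explains the reduction. Section 4 discusses related work, and Section 5 concludes. Complete proofs of the two theorems are in Appendix A.

## 2 Problem Formalization

We write $\mathcal L(E)$ for the language of an expression or grammar $E$. The size of a grammar is the total length of its productions. Logarithms are to base 2.

A *sample* is a tuple $\langle S_0,\dots,S_{k-1}\rangle$ of disjoint, nonempty, finite sets of nonempty strings, one set per attribute. The total number of examples is $N$. When $k=2$ we write $NEG=S_0$ and $POS=S_1$.

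**Definition 1 (Precision and Recall)** *Let $tp=|\mathcal L(E)\cap POS|$ and $fp=|\mathcal L(E)\cap NEG|$. The recall of $E$ is $tp/|POS|$, and its precision is $tp/(tp+fp)$. Its F-measure is their harmonic mean. All three are 0 if $tp=0$. The base rate of the sample is $\rho=|POS|/N$.*

**Definition 2 (Inherent Unambiguity)** *Extractors $E_0,\dots,E_{k-1}$ are inherently unambiguous if their languages are pairwise disjoint. Their average recall is $\frac1k\sum_b |\mathcal L(E_b)\cap S_b|/|S_b|$.*

The definition in [25] also requires average recall 1. We separate the two requirements in order to study approximation.

Our hard samples are classified by PAEs of a very simple kind. Write $\bar 0=1$ and $\bar 1=0$.

**Definition 3 (Scanning PAE)** *For a binary string $P=p_1p_2\cdots p_{|P|}$ and $0\le j<|P|$, let*
$$E(P,j)=\bar p_1^{\,*}\,p_1\,\bar p_2^{\,*}\,p_2\cdots\bar p_j^{\,*}\,p_j\,\bar p_{j+1}^{\,*}.$$

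To *scan* a binary string against $P$, read it from left to right, and consume the next symbol of $P$ whenever it equals the symbol just read. Then $E(P,j)$ matches exactly the strings whose scan consumes $j$ symbols. For instance, $E(101,1)=0^*11^*$ and $E(101,2)=0^*11^*00^*$. Different values of $j$ give disjoint languages. The scan consumes at least $j$ symbols iff $p_1\cdots p_j$ is a subsequence of the string.

**Definition 4 (Separable Sample)** *A sample is $s$-separable if its strings are binary and of length at most $s$, and there are $P$ and $j_0<\dots<j_{k-1}<|P|\le s$ with $S_b\subseteq\mathcal L(E(P,j_b))$ for every $b$.*

Such a sample has an inherently unambiguous set of short PAEs with perfect precision and recall. When $k=2$, the positive examples are exactly those that contain a certain subsequence.

**Definition 5 ($c$-Extractor)** *Given $s$, a $c$-extractor is a PAE of any size or a context-free grammar of size at most $s^c$.*

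For a suitable $c$ this includes NFAs, regular expressions and unions of PAEs of any fixed polynomial size in $s$. Some size bound is needed beyond PAEs. For instance, the union-free expression $(w_1)?\cdots(w_r)?$ memorizes any set of positive examples when all examples have equal length.

We study two problems. In each, $s$ is given in unary, and $c$, $k$, $\alpha$ and $\varepsilon$ are fixed rational constants.

**Problem 1 (Nontrivial Extraction)** *Given an $s$-separable sample with two attributes and $|POS|=\lceil N^{\alpha}\rceil$, find a $c$-extractor with $tp>N^{\varepsilon}$ and precision greater than $N^{\varepsilon}\rho$.*

**Problem 2 (Nontrivial Unambiguous Extraction)** *Given an $s$-separable sample with $|S_0|=\dots=|S_{k-1}|$, find inherently unambiguous $c$-extractors with average recall at least $1/k+\varepsilon$.*

A problem is *efficiently solvable* if a randomized polynomial-time algorithm succeeds with probability at least $2/3$ on every instance with $N$ and $s$ sufficiently large.

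## 3 Computational Aspects of Precision and Recall

### 3.1 Learning a Single Extractor

Any positive example is itself a PAE, with $tp=1$ and precision 1. Concatenating all positive examples and starring every symbol gives recall 1 and precision at least $\rho$. Problem 1 asks only for a little more recall than the first extractor, together with a little more precision than the second guarantees.

**Theorem 1** *Let $c\ge1$, $0<\alpha<1$ and $0<\varepsilon<\min(\alpha,1-\alpha)$. Problem 1 is efficiently solvable iff NP = RP.*

**Proof.** See Appendix A. □

The reduction starts from Label Cover and has three parts.

First, the attribute of an example is hidden in a noisy vector over $\mathbb Z_q$. A satisfying labeling gives a linear form that recovers the attribute. If every labeling is poor, no linear form can distinguish the attributes.

Second, the vector is split into a constant number of additive shares, and each share is written a constant number of times in a binary string. A scanning PAE can evaluate the linear form on this string. It has no loop with which to count modulo $q$, but it can add and round, and two roundings suffice to read off the attribute.

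Third, a parse tree of the string can be cut into a few pieces so that, for most pairs of shares, no piece sees both. A small grammar therefore yields a short nondeterministic communication protocol between two shares. Fourier analysis then limits its precision when no linear form works.

**Corollary 1** *On every sample with two attributes, a PAE with F-measure at least $N^{-1/2}$ can be found in polynomial time. Unless NP = RP, for no fixed $c$ and $0<\varepsilon<1/2$ can one efficiently find a $c$-extractor with F-measure at least $N^{-1/2+\varepsilon}$ on $s$-separable samples.*

**Proof.** The F-measure lies between the smaller of precision and recall and twice that number. The two trivial PAEs thus have F-measures at least $1/|POS|$ and $|POS|/N$, and one of these is at least $N^{-1/2}$. Conversely, F-measure $N^{-1/2+\varepsilon}$ forces both precision and recall to be at least $N^{-1/2+\varepsilon}/2$. For large $N$ this solves Problem 1 with parameters $\alpha=1/2$ and $\varepsilon/2$. □

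### 3.2 Learning Inherently Unambiguous Extractors

Theorem 1 concerns an attribute that is rare among the examples. When the $k$ attributes are equally frequent, the trivial solution is to give $S_0$ its all-starred PAE. The other attributes receive distinct alternating strings too long for that PAE to match. This set is inherently unambiguous and has average recall at least $1/k$.

**Theorem 2** *Let $c\ge1$, $k\ge2$ and $0<\varepsilon<1/2$. Problem 2 is efficiently solvable iff NP = RP.*

**Proof.** See Appendix A. □

Thus the optimization version of the inherently unambiguous PAEs problem of [25] has approximation threshold exactly $k$, unless NP = RP. Inherent unambiguity is what makes this sharp bound provable. Nondeterministic protocols for disjoint sets can be combined into one deterministic protocol [1], and our samples defeat short deterministic protocols almost completely.

### 3.3 Consequences for Grammar Inference

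A grammar is *consistent* with a sample if it generates all of $POS$ and none of $NEG$. Let $\mathit{opt}$ be the least size of a consistent context-free grammar.

**Corollary 2** *Unless NP = RP, for no constant $c$ can a consistent context-free grammar of size at most $\mathit{opt}^{\,c}$ be found efficiently. This holds even for binary samples classified by a subsequence pattern.*

**Proof.** An $s$-separable sample has a consistent right-linear grammar of size $O(s)$. For large $s$, the output would be a $(c+1)$-extractor with precision and recall 1, contradicting Theorem 1. □

**Corollary 3** *Unless NP = RP, for no constant $\varepsilon>0$ can binary subsequence patterns be PAC-learned in polynomial time to accuracy $1/2+\varepsilon$ with DFAs as hypotheses.*

**Proof.** Run the learner on the uniform distribution over an instance of Problem 2 with $k=2$. Its running time, and hence the size of its DFA, is bounded by a fixed polynomial in $s$. The DFA and its complement are inherently unambiguous. Their average recall equals the accuracy of the DFA, so Theorem 2 applies. □

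## 4 Related Work

**Grammar Inference** Gold [15] and Angluin [2] proved that finding smallest consistent DFAs and regular expressions is NP-hard. Pitt and Warmuth [24] ruled out polynomial approximation for DFAs, NFAs, regular expressions and linear grammars, assuming P ≠ NP. Their hard automata are modular counters, a device we also use. Chalermsook, Laekhanukit and Nanongkai [8] obtained gaps of $N^{1-\varepsilon}$ for DFAs and $N^{1/2-\varepsilon}$ for NFAs, and deduced that DFAs are not properly PAC-learnable unless NP = RP. Dumitru, Yoshinaka and Shinohara [13] treat prefix-closed samples.

These results concern consistent or highly accurate hypotheses, and they do not cover general context-free grammars. Our theorems remove both restrictions. They do not improve the size gaps of [8] as functions of $N$.

Cryptographic assumptions give hardness for arbitrary efficiently evaluable hypotheses [19, 11, 6], and there are barriers to deriving such hardness from NP-hardness [4]. Hirahara [17] used secret sharing to prove NP-hardness of weak learning by arbitrary programs, with a subpolynomial gap between target size and hypothesis size. We restrict the hypotheses and obtain every polynomial gap.

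**Sequence Learning** Jiang and Li [18] studied consistency problems for subsequences and supersequences. Angluin, Aspnes, Eisenstat and Kontorovich [3] showed that subsequence patterns are not properly PAC-learnable unless NP = RP. They also obtained cryptographic hardness by simulating threshold computations with subsequence matching. Our encoding follows that idea. Its additional feature is that each share occupies only a constant number of blocks of the string.

**Wrapper Construction** Wrapper induction goes back to [21], and union-free schemas are used in RoadRunner [10]. The model and the questions studied here come from [25]. Our results are worst-case statements and do not conflict with the good performance reported there on real pages.

**Proof Techniques** The reduction uses the Label Cover theorem of Dinur and Steurer [12], which builds on Moshkovitz and Raz [23]. The linear system follows Arora, Babai, Stern and Sweedyk [5]. Using noise to suppress large supports follows Håstad [16]. Additive sharing of a PCP query, with its Fourier analysis, appears in Cleve, Gavinsky and Jain [9], following Linden et al. [22]. Cutting parse trees is a standard method for grammar lower bounds [14], and our search for two separated shares resembles arguments for read-$k$ branching programs [7]. Lemma 6 is the argument of Aho, Ullman and Yannakakis [1].

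## 5 Conclusion

Unless NP = RP, the worst-case tradeoff between precision and recall for efficiently learned PAEs consists, up to a factor $N^{\varepsilon}$, of memorizing and guessing. Inherently unambiguous targets do not change this, and neither do polynomial-size context-free outputs. Stronger guarantees for these extractors must rest on further assumptions about the pages, or on information beyond a labeled sample.

Two cases remain open. The first is a single nondeterministic extractor for an attribute of constant base rate, where the factor $N^\varepsilon$ in Theorem 1 is too coarse and Theorem 2 does not apply. The second is grammars nearly as large as the sample.

## Appendix

## A Proofs

If NP = RP, then $P$ and the indices $j_b$ of Definition 4 can be found in randomized polynomial time, because they form a short, checkable witness. This solves both problems. It remains to prove the converse directions.

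Increasing $c$ only makes the problems easier, so assume that $c\ge3$ is an integer. Fix $k\ge2$ and a constant $0<\eta\le1/2$, and set
$$h=\lceil 25(k+1)^2/\eta\rceil,\qquad m=h^2.$$
Asymptotic notation refers to the size $n$ of the instance below, which we assume to be large. Hidden constants may depend on $c$, $k$ and $\eta$. We ignore the exponentially small error of sampling from finite sets with fair coins.

### A.1 Hiding the Attribute

A *Label Cover* instance consists of a bipartite multigraph, a set of labels, and a partial map $\varphi_e$ on labels for each edge $e=(x,y)$. Here $x$ is the left endpoint. A labeling of the vertices satisfies $e$ if $\varphi_e$ maps the label of $x$ to the label of $y$. The *value* is the largest fraction of edges satisfied by a labeling.

**Fact (Dinur and Steurer [12, Corollary 1.4])** *For every constant $\gamma>0$, it is NP-hard to distinguish value 1 from value at most $1/\log^{\gamma}n$, for instances of size $n$ with at most $n$ labels.*

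Take $\gamma=7$, and call the two cases YES and NO. Add unused labels so that there are exactly $n$. Set
$$t=\lceil\log^3n\rceil,\qquad q=kt,\qquad \beta=2^{2-t}.$$

Introduce a variable $z_\star$, and one variable for each pair of a vertex and a label. The number $d$ of variables satisfies $n<d\le n^2+1$. Let $G=\mathbb Z_q^d$, and consider the following homogeneous equations modulo $q$:
$$\sum_{\tau}z_{y,\tau}=z_\star\qquad\text{for every right vertex }y,\tag{1}$$
$$\sum_{\sigma\in\varphi_e^{-1}(\tau)}z_{x,\sigma}=z_{y,\tau}\qquad\text{for every edge }e=(x,y)\text{ and label }\tau.\tag{2}$$
Write each equation as $r\cdot z=0$, and call $r\in G$ its *row*.

To draw a *noise vector*, choose a uniformly random edge $(x,y)$. Put independent uniform bits in the coordinates $(x,\sigma)$, and zeros elsewhere.

For $0\le b<k$, let $V_b$ be the distribution of the sum of the following independent terms:

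- a linear combination of the rows with uniform coefficients in $\mathbb Z_q$;
- $t-1$ noise vectors;
- the vector with $bt$ in coordinate $\star$ and zeros elsewhere.

Let $D_b$ be the following distribution on $\Omega=G^m$. Draw $v$ from $V_b$, and then choose *shares* $u=(u_1,\dots,u_m)$ uniformly subject to $\sum_j u_j=v$. Any $m-1$ shares are jointly uniform and independent of $v$. Let $U$ be the uniform distribution on $\Omega$.

Regard the entries $u_{j,i}$ as integers in $[0,q-1]$. For $a\in\{0,1\}^d$, define
$$\operatorname{attr}_a(u)=\left\lfloor\frac{R\bmod q}{t}\right\rfloor,\qquad\text{where } R=\sum_{j=1}^m a\cdot u_j .$$

**Lemma 1** *In the YES case there is $a\in\{0,1\}^d$ such that $\operatorname{attr}_a(u)=b$ for every $b$ and every $u$ in the support of $D_b$.*

**Proof.** Let $a$ be the indicator vector of a satisfying labeling, with $a_\star=1$. It satisfies (1) and (2). Its inner product with a noise vector is 0 or 1. Hence $R\bmod q$ lies in $[bt,\,bt+t-1]$. □

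Fix $i\ne j$. An $(i,j)$-*fiber* is obtained by fixing all shares other than $u_i$ and $u_j$. We view it as a matrix with rows indexed by $u_i$ and columns by $u_j$. Under each $D_b$ all fibers are equally likely. Within a fiber the row index is uniform, and so is the column index.

A *rectangle* in a fiber is a product set $A\times B$. An $(i,j)$-*rectangle* is a subset of $\Omega$ that meets every $(i,j)$-fiber in a rectangle, possibly empty.

**Lemma 2** *In the NO case, conditional on any fiber, the probabilities of a rectangle under $D_b$ and $D_{b'}$ differ by at most $\beta$. Consequently $|D_b(Q)-D_{b'}(Q)|\le\beta$ for every $(i,j)$-rectangle $Q$.*

**Proof.** Let $\omega=e^{2\pi\sqrt{-1}/q}$, and for $z\in G$ let $\chi_b(z)=\mathbb E_{v\sim V_b}\,\omega^{z\cdot v}$. We first show that
$$|\chi_b(z)-\chi_{b'}(z)|\le\beta.\tag{3}$$
If $z_\star=0$, the two numbers are equal. If $z$ violates an equation, both are zero, because the corresponding row has a uniform coefficient. So assume that $z$ satisfies (1) and (2), with $z_\star\ne0$.

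The *support* of a vertex is the set of its labels whose variables are nonzero in $z$. Call an edge *light* if the support of its left endpoint has size at most $q^2$.

By (1), we can give every right vertex $y$ a label $\tau$ from its support. By (2), for every edge $e=(x,y)$, the support of $x$ then contains a label that $\varphi_e$ maps to $\tau$. Give each non-isolated left vertex a uniformly random label from its support. Every light edge is satisfied with probability at least $q^{-2}$. So the fraction of light edges is at most $q^2/\log^7n\le1/4$.

Let $\nu$ be a noise vector. Conditional on its edge $(x,y)$ not being light, the expectation of $\omega^{z\cdot\nu}$ has absolute value
$$\prod_\sigma\left|\frac{1+\omega^{z_{x,\sigma}}}{2}\right|\le\cos(\pi/q)^{q^2}\le e^{-\pi^2/2}<\frac14 .$$
Therefore $|\mathbb E\,\omega^{z\cdot\nu}|\le1/2$. By independence, $|\chi_b(z)|\le2^{1-t}$ for every $b$, which proves (3).

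Now fix a fiber, and let $w$ be the sum of its fixed shares. Expand the indicator functions of $A$ and $B$ as $\sum_z\hat A(z)\omega^{z\cdot x}$ and $\sum_z\hat B(z)\omega^{z\cdot x}$. The conditional probability of $A\times B$ under $D_b$ is
$$\Pr_{x\in G,\ v\sim V_b}[x\in A,\ v-w-x\in B]=\sum_z\hat A(z)\hat B(z)\,\omega^{-z\cdot w}\chi_b(z).$$
By Cauchy–Schwarz and Parseval, $\sum_z|\hat A(z)||\hat B(z)|\le1$. The first claim follows from (3), and the second follows by averaging over fibers. □

### A.2 Writing Shares as Path Strings

**Lemma 3** *There is an injective, polynomial-time computable map $X:\Omega\to\{0,1\}^{\ell}$, with $\ell=O(q^2d^4)$, that has the following properties.*

1. *$X(u)$ consists of $(k+1)m$ blocks of a fixed common length $\ell_0$. Each share owns $k+1$ fixed blocks, and a block's content depends only on its owner.*
2. *For every $a\in\{0,1\}^d$ there are a string $P$ of length $O(q^2d^4)$ and indices $j_0<\dots<j_{k-1}<|P|$ such that $X(u)\in\mathcal L(E(P,j_b))$ whenever $\operatorname{attr}_a(u)=b$.*

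**Proof.** We first compute $\operatorname{attr}_a(u)$ by moving a pointer along a ruler. The ruler depends only on $a$, and the instructions depend only on $u$. We then translate both into binary strings.

*The ruler.* Extend $a$ by $a_{d+i}=1-a_i$ for $1\le i\le d$. Let
$$M_1=1,\qquad M_2=2d+1,\qquad M_3=qM_2.$$
The ruler is a sequence of *marks*, each with a height in $\{0,1,2,3\}$. Start with marks numbered $1,2,\dots$, called *ticks*. The height of tick $x$ is the largest $g\in\{1,2,3\}$ such that $M_g$ divides $x$. Then insert one mark of height 0 immediately before tick $x$ whenever $x\equiv i\pmod{M_2}$ for some $1\le i\le2d$ with $a_i=0$.

Position $x$ is the point just after tick $x$, and position 0 is the start. Instruction $[g]$ moves the pointer just past the next mark of height at least $g$. For $g\ge1$, it therefore moves from position $x$ to the least multiple of $M_g$ greater than $x$.

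*Reading a bit.* For $1\le i\le 2d$, let
$$T_i=[1]^{i-1}\,[0]\,[1]^{2d-i+1}\,[2].$$
Start $T_i$ at a multiple of $M_2$. Its instruction $[0]$ passes an inserted mark if $a_i=0$, and a tick if $a_i=1$. So the pointer has passed $2d+a_i$ ticks before the final $[2]$. In total, $T_i$ advances it by $(1+a_i)M_2$.

*Adding.* For each share $u_j$, let
$$W_j^+=\prod_{i=1}^d T_i^{\,u_{j,i}}\,[2]^{2q-u_{j,i}},\qquad W_j^-=\prod_{i=1}^d T_{d+i}^{\,u_{j,i}}\,[2]^{2q-2u_{j,i}}.$$
Started at a multiple of $M_2$, the sequence $W_j^\pm$ advances the pointer by $(2qd\pm a\cdot u_j)M_2$.

*Rounding.* The complete instruction sequence for $u$ is
$$(W_1^+)^k\cdots(W_m^+)^k\,[3]\ \ \Bigl(W_1^-\cdots W_m^-\,[2]^{q-1}\,[3]\Bigr)^k .$$
It has $k+1$ passes, each ending with $[3]$, so each starts at a multiple of $M_3$. In units of $M_3$, the first pass advances the pointer by
$$\left\lfloor\frac{2kmqd+kR}{q}\right\rfloor+1=2kmd+\lfloor R/t\rfloor+1,$$
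and each later pass advances it by
$$\left\lfloor\frac{2mqd-R+q-1}{q}\right\rfloor+1=2md-\lfloor R/q\rfloor+1.$$
Since $q=kt$, we have $\lfloor R/t\rfloor-k\lfloor R/q\rfloor=\operatorname{attr}_a(u)$. The pointer thus ends at position
$$(K+\operatorname{attr}_a(u))M_3,\qquad\text{where }K=4kmd+k+1.$$

*Binary encoding.* Let $\lambda_0=1$ and $\lambda_g=2M_g\lambda_{g-1}$ for $g=1,2,3$. Encode marks and instructions as follows:
$$\text{mark of height }g\ \mapsto\ 1^{\lambda_g}0,\qquad\qquad [g]\ \mapsto\ (10)^{\lambda_g-1}1^{\lambda_3}0 .$$
Let $P$ encode the ruler through tick $(K+k)M_3$. Let $j_b$ be the length of the encoding through tick $(K+b)M_3$.

We claim that scanning the code of $[g]$ against $P$, starting at a boundary between marks, carries out $[g]$. Call the next mark of height at least $g$ the *target*. For $g\ge1$, at most $2M_g-1$ marks precede the target, and each has at most $\lambda_{g-1}$ ones. For $g=0$, no marks precede it. In both cases the preceding marks contain at most $\lambda_g-1$ ones.

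Each scanned pair $10$ consumes exactly one 1 of $P$. It also consumes the closing 0 if that 1 was the last of its mark. After $(10)^{\lambda_g-1}$, all marks before the target have therefore been consumed. At least one 1 of the target remains, because the target has at least $\lambda_g$ ones. The suffix $1^{\lambda_3}0$ consumes exactly the rest of the target. This proves the claim.

*Blocks.* Divide each pass into $m$ blocks, one per share, and attach the closing instructions of the pass to its last block. A block has $O(qd^2)$ instructions, and each has a code of length $O(\lambda_3)=O(qd^2)$. Pad the encoded blocks with zeros to a fixed length $\ell_0=O(q^2d^4)$. Their concatenation is $X(u)$.

The scan ignores the padding, because every mark's code starts with 1. So the scan of $X(u)$ consumes exactly $j_b$ symbols, where $b=\operatorname{attr}_a(u)$. Also $|P|\le2(K+k)M_3(\lambda_3+1)=O(q^2d^4)$.

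Finally, the instruction codes form a prefix code and all start with 1, so the instructions can be recovered from each block. The $j$th block of the first pass contains exactly $ku_{j,i}$ copies of $T_i$. Hence $X$ is injective. □

Set $s=n^9$. For large $n$, both $\ell$ and $|P|$ are at most $s$. By Lemmas 1 and 3, in the YES case every sample whose set $S_b$ consists of strings $X(u)$ with $u\sim D_b$ is $s$-separable.

For a language $L$ and a distribution $D$ on $\Omega$, we write $D(L)$ for $\Pr_{u\sim D}[X(u)\in L]$.

### A.3 Covering Extractors by Rectangles

**Lemma 4** *On $\{0,1\}^{\ell}$, every PAE agrees with a context-free grammar of size $O(\ell^2)$.*

**Proof.** If the PAE has an unstarred nonbinary symbol, or more than $\ell$ unstarred symbols, it matches none of these strings. Otherwise, delete its starred nonbinary symbols and merge equal adjacent starred symbols. Every maximal starred stretch now alternates between $0^*$ and $1^*$. An alternating stretch of length $\ell+1$ already matches all binary strings of length at most $\ell$, so longer stretches can be shortened to this length. At most $\ell+(\ell+1)^2$ symbols remain, and the resulting expression has a right-linear grammar of proportional size. □

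Since $c\ge3$, it suffices from now on to consider the family $\mathcal H$ of binary languages with grammars of size at most $s^c$. Let $J=s^{c+1}$. For large $n$ we have $|\mathcal H|\le2^J$. Each language in $\mathcal H$, apart from the empty string, has a grammar in Chomsky normal form with at most $J$ nonterminals. Put
$$H=(k+1)h,\qquad Z=(J\ell^2+1)^H=n^{O(1)}.$$

**Lemma 5** *For each $L\in\mathcal H$ there are sets $L^{ij}\subseteq X^{-1}(L)$, one for each pair $i\ne j$, with the following properties.*

1. *$L^{ij}$ is a union of at most $Z$ $(i,j)$-rectangles.*
2. *Each $u\in X^{-1}(L)$ belongs to $L^{ij}$ for all but at most an $\eta$ fraction of the pairs.*

**Proof.** Use the normal-form grammar, and take a parse tree of a string $X(u)\in L$. It has $\ell=Hh\ell_0$ leaves, initially all unassigned.

While more than $h\ell_0$ leaves are unassigned, select a lowest node with more than $h\ell_0$ unassigned leaves below it. Assign those leaves to it as its *piece*. The node has two children, so its piece has at most $2h\ell_0$ leaves. Fewer than $H$ nodes are selected in this way. Finally select the root, if it is not yet selected, and give it the remaining leaves.

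The *outline* records the nonterminal and the span of each selected node. There are at most $Z$ possible outlines. An outline determines the pieces, since each position belongs to the piece of the smallest recorded span containing it.

For an outline $O$, let $Q_O$ be the set of all $u'\in\Omega$ such that $X(u')$ has a parse tree containing nodes with the recorded nonterminals and spans. Then $u\in Q_O\subseteq X^{-1}(L)$.

Membership in $Q_O$ is a conjunction of one condition per recorded node. Take the node's substring of $X(u')$, and replace each maximal recorded span strictly inside it by the corresponding nonterminal. The condition is that the node's own nonterminal derives the result. This condition reads only the positions in the node's piece.

Say that a piece *sees* a share if it meets a block owned by that share. Suppose that no piece sees both $u_i$ and $u_j$. Within an $(i,j)$-fiber, each condition then depends only on the row or only on the column. Hence $Q_O$ is an $(i,j)$-rectangle. Let $L^{ij}$ be the union of the sets $Q_O$ over all outlines with this property. This gives the first claim.

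For the second claim, note that the endpoints of the recorded spans divide the string into fewer than $2H$ intervals, each contained in one piece. An interval of length $x$ meets at most $x/\ell_0+2$ blocks. So if piece $p$ sees $n_p$ shares, then
$$n_p\le2h+4H\le5H,\qquad \sum_p n_p\le Hh+4H\le5Hh.$$
The number of ordered pairs of shares seen by a common piece is therefore at most
$$\sum_p n_p^2\le25H^2h=25(k+1)^2h^3\le\eta m^2.$$
This count includes all $m$ pairs $(i,i)$. At most $\eta m^2-m\le\eta(m^2-m)$ pairs with $i\ne j$ remain. □

### A.4 Limits on Extractors in the NO Case

**Lemma 6 (after [1])** *Let $\mathcal A$ and $\mathcal B$ be families of at most $Z$ rectangles in a matrix, with $\bigcup\mathcal A$ disjoint from $\bigcup\mathcal B$. The matrix can be partitioned into at most $(Z+1)^{1+\log Z}$ rectangles, none of which meets both unions.*

**Proof.** We show by induction on $x+y$ that $(x+1)^y$ parts suffice for a submatrix meeting at most $x$ members of $\mathcal A$ and fewer than $2^y$ members of $\mathcal B$. Restrict both families to the submatrix and drop empty members. If either family is empty, one part suffices.

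Otherwise take $Q\in\mathcal A$. Each member of $\mathcal B$ shares no row with $Q$ or shares no column with it. By symmetry, assume that at least half share no row. Split the submatrix into the rows of $Q$ and the other rows. The first part meets fewer than $2^{y-1}$ members of $\mathcal B$. The second meets at most $x-1$ members of $\mathcal A$. So $(x+1)^{y-1}+x^y\le(x+1)^y$ parts suffice.

The lemma follows with $x=Z$ and $y=1+\lfloor\log Z\rfloor$. □

Let $\xi=\eta^2/(kZ)^4$, which is inverse polynomial in $n$.

**Lemma 7** *In the NO case the following statements hold.*

1. *Every $L\in\mathcal H$ satisfies $D_1(L)\le2Z\,(D_0(L)+\beta)$.*
2. *If $L_0,\dots,L_{k-1}\in\mathcal H$ satisfy $U(L_b\cap L_{b'})\le\xi$ for all $b\ne b'$, then*
$$\frac1k\sum_bD_b(L_b)\le\frac1k+2\eta+o(1).$$

**Proof.** For the first statement, Lemma 5 and $\eta\le1/2$ give a pair with $D_1(L^{ij})\ge D_1(L)/2$. One of the rectangles $Q$ making up $L^{ij}$ has $D_1(Q)\ge D_1(L)/(2Z)$. By Lemma 2,
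$$D_1(Q)\le D_0(Q)+\beta\le D_0(L)+\beta.$$

For the second statement, average over pairs in Lemma 5 to find $(i,j)$ with
$$\sum_bD_b(L_b)\le\sum_bD_b(L_b^{ij})+k\eta.\tag{4}$$

We first remove the overlaps. Let $Q$ and $Q'$ be rectangles making up $L_b^{ij}$ and $L_{b'}^{ij}$, with $b\ne b'$. In a fiber $F$, their intersection is a rectangle of some density $\xi_F$, and the average of $\xi_F$ is at most $\xi$. If the intersection is nonempty, discard from $F$ all rows that meet it or all columns that meet it, whichever are fewer.

This discards at most a $\sqrt{\xi_F}$ fraction of the rows or of the columns. Each index is uniform under every one of our distributions. So the discarded set has probability at most $\mathbb E_F\sqrt{\xi_F}\le\sqrt\xi$ under each of them. Doing this for all pairs $Q,Q'$ discards probability at most $(kZ)^2\sqrt\xi=\eta$.

What remains of each fiber is a submatrix in which the sets $L_b^{ij}$ are pairwise disjoint. Apply Lemma 6 to every two attributes, and take the common refinement. This partitions the submatrix into at most
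$$Y=(Z+1)^{k^2(1+\log Z)}=2^{O(\log^2n)}$$
rectangles, each meeting at most one of the sets $L_b^{ij}$.

By Lemma 2, a part that meets $L_b^{ij}$ has conditional $D_b$-probability at most its conditional $D_0$-probability plus $\beta$. Sum over the parts, average over the fibers, and restore the discarded set. This gives
$$\sum_bD_b(L_b^{ij})\le1+Y\beta+k\eta.$$
Since $t\ge\log^3n$, we have $Y\beta=o(1)$. Together with (4), this proves the statement. □

### A.5 Proof of Theorem 1

Take $k=2$ and $\eta=1/2$. The numbers $Z$ and $J$ are bounded by powers of $n$ whose exponents depend only on $c$. Choose a constant integer $C$ such that $N=n^C$ satisfies $N^{\varepsilon}\ge44ZJ$. Put $N_1=\lceil N^\alpha\rceil$ and $N_0=N-N_1$.

Draw $N_1$ independent tuples from $D_1$ and $N_0$ from $D_0$. Their images under $X$ form $POS$ and $NEG$. The first shares of these tuples are independent and uniform, and $X$ is injective. So all strings are distinct, except with probability at most $N^2q^{-d}=o(1)$.

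Given an efficient algorithm for Problem 1, decide the Label Cover instance as follows. Reject if two strings coincide. Otherwise run the algorithm within its time bound, and accept iff its output meets the requirements of Problem 1. These requirements can be checked in polynomial time.

In the YES case the sample is $s$-separable, so we accept with probability at least $2/3-o(1)$.

Consider the NO case. A binomial variable $B$ with mean $\mu$ satisfies $\mathbb E\,2^{B}\le4^{\mu}$ and $\mathbb E\,2^{-B}\le2^{-\mu/2}$. By Markov's inequality, each of the events $B\ge2\mu+2J$ and $B\le\mu/2-2J$ has probability at most $2^{-2J}$. By a union bound, with probability $1-o(1)$ every $L\in\mathcal H$ satisfies
$$tp\le2N_1D_1(L)+2J,\qquad N_0D_0(L)\le2fp+4J.$$
For large $n$ we have $N_1/N_0\le\min(1,2\rho)$ and $N_1\beta\le1$. The first statement of Lemma 7 then gives
$$tp\le4Z\,\frac{N_1}{N_0}\,(2fp+4J)+4ZN_1\beta+2J\le16Z\rho\cdot fp+22ZJ.$$
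If $tp>N^{\varepsilon}\ge44ZJ$, it follows that $tp\le32Z\rho\cdot fp$. The precision is then at most $32Z\rho\le N^{\varepsilon}\rho$. By Lemma 4, this conclusion covers all $c$-extractors, so we accept with probability $o(1)$.

Thus NP ⊆ BPP, which implies NP = RP [20]. □

### A.6 Proof of Theorem 2

Take $\eta=\varepsilon/4$. For each $b$, let $S_b$ consist of the images under $X$ of $\lceil J/\eta^2\rceil$ independent draws from $D_b$. As before, we reject if two strings coincide, which happens with probability $o(1)$.

Run the assumed algorithm for Problem 2 within its time bound. Disjointness of context-free languages is undecidable, so we replace it by a statistical test. After the algorithm halts, draw $\lceil n/\xi\rceil$ fresh tuples $u$ from $U$. Accept iff both of the following hold:

- the output consists of $k$ $c$-extractors with average recall at least $1/k+\varepsilon$;
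- none of the fresh strings $X(u)$ is matched by two of them.

This takes polynomial time. In the YES case the sample is $s$-separable, and inherently unambiguous extractors always pass the second check. So we accept with probability at least $2/3-o(1)$.

Consider the NO case. For fixed $L\in\mathcal H$ and $b$, Hoeffding's inequality gives
$$\Pr\left[\frac{|L\cap S_b|}{|S_b|}>D_b(L)+\eta\right]\le e^{-2J},$$
where the draws are counted with multiplicity. By a union bound, with probability $1-o(1)$ none of these events occurs.

By Lemma 4, the output extractors agree on $\{0,1\}^\ell$ with some $L_0,\dots,L_{k-1}\in\mathcal H$. If $U(L_b\cap L_{b'})>\xi$ for some $b\ne b'$, the second check passes with probability at most $e^{-n}$. Otherwise, the second statement of Lemma 7 bounds the average recall on the sample by
$$\frac1k+3\eta+o(1)<\frac1k+\varepsilon,$$
and the first check fails. So we accept with probability $o(1)$. Again NP ⊆ BPP, and hence NP = RP. □
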